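# An Instance-Optimal Decentralized Differentially Private Power Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a matrix $X\in\mathbb R^{n\times d}$ are divided among $m$ networked agents, who want the principal eigenvector of $XX^\top$ under Differential Privacy (DP). Campbell, Scaglione and Peisert gave a power method for this task, but their convergence theorem does not determine the error attainable at a given privacy level. We give a peer-to-peer method that is private on every input and needs no knowledge of the spectrum. At privacy scale $\tau$ its mean squared error is at most $(1+o(1))\tau^2\mathcal V(X)$, where $\mathcal V(X)$ is the value of an explicit semidefinite program built from the data, the partition and the cut vertices of the network. We prove a lower bound near each matrix for all interactive protocols. It matches the leading constant in the local model and on trees, and it is within a factor of two on every connected network. These results are uniform in $n$, $d$ and $m$ under a signal-to-noise condition. For $d\le n$ and $\tau\ge1$, that condition is necessary for worst-case consistency up to a factor $\sqrt{\log n}$.

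## I. Introduction

The leading left singular vector of a data matrix assigns a score to each sample, and is used for embedding, ranking and clustering. When the samples belong to different owners, computing it requires communication, and both the messages and the scores can reveal individual records.

We study this problem in the setting of Campbell, Scaglione and Peisert [1]. There are $m\ge2$ agents on a connected undirected graph $\mathcal G$. Agent $i$ holds a block $X_i\in\mathbb R^{n_i\times d}$, possibly empty, of

$$X=\begin{bmatrix}X_1\\ \vdots\\ X_m\end{bmatrix}\in\mathbb R^{n\times d},\qquad n,d\ge2 .$$

All agents must finish with the same estimate $q$ of the principal eigenvector $v$ of $XX^\top$. The error is $\sin(v,q)$, the distance from the unit vector $v$ to the span of $q$. We ask how small this error can be for a given matrix, network and privacy level.

### A. Notation and Preliminaries

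The rows of $X$ are $x_a^\top$, the standard basis vectors are $e_a$, and $N=n+d$. Unmarked norms are Euclidean or spectral, and $^+$ denotes the pseudoinverse. The letters $C,c>0$ denote absolute constants that may change from line to line.

The eigenvalues of $XX^\top$ are $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Put $\sigma=\sqrt{\lambda_1}$, $g=\lambda_1-\lambda_2$, $w=X^\top v/\sigma$, $P=I-vv^\top$ and $R=(\lambda_1I-XX^\top)^+$. For a family $A=(A_1,\dots,A_n)$ of $k\times d$ matrices and $E\in\mathbb R^{n\times d}$, write $A[E]=\sum_aA_aE^\top e_a$.

A *protocol* has finitely many rounds. Each message travels along an edge and is a measurable function of the sender's data, independent private coins and previously received messages. The *view* of a set of agents consists of their data, coins and received messages. As in [1], two matrices are *adjacent* if they differ in one row, by a vector of norm at most one.

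**Threat Model.** Agents are honest but curious. The discussion in [1] invokes both non-collusion and Local DP (LDP), and we treat both.

- In the *non-colluding model*, an observer is any single agent. Let $\mathcal U$ be the family of all connected components of the graphs $\mathcal G-j$, $j\in[m]$.
- In the *local model*, an observer is any coalition of $m-1$ agents. Let $\mathcal U$ be the family of singletons.

In either model, for each $U\in\mathcal U$, some observer disjoint from $U$ sees all messages entering or leaving $U$. Every privacy condition below compares an observer's views on two adjacent matrices that differ in a row the observer does not hold.

**Definition 1.** A protocol is *$\tau$-private* if the Rényi divergences between all such views satisfy

$$D_\beta\le \frac{\beta\|X-X'\|^2}{2\tau^2}\qquad\text{for all }\beta>1 .$$

It is *$(\epsilon,\delta)$-probabilistically DP (PDP)* if the absolute log-likelihood ratio of the views exceeds $\epsilon$ with probability at most $\delta$.

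The first notion is the concentrated DP guarantee [3] obtained by adding $\mathcal N(0,\tau^2)$ noise to every entry. The second is the notion used in [1], and it implies $(\epsilon,\delta)$-DP.

**Definition 2.** A *cover* of a family $A$ is a list of matrices $\Sigma_1,\dots,\Sigma_m\succeq0$ such that

$$\sum_{i\in U}\Sigma_i\succeq A_aA_a^\top\qquad\text{for every }U\in\mathcal U\text{ and every row }a\text{ held in }U .$$

Let $\|A\|_{\mathcal U}^2$ be the minimum of $\sum_i\operatorname{Tr}\Sigma_i$ over all covers. This is a semidefinite program of polynomial size.

### B. Prior Art

The closest work is the D-DP-PM algorithm of [1], a noisy form of the decentralized power method [2]. Its main result, [1, Theorem 3], bounds $\sin^2(v,q)$ with probability $1-\gamma$ by a Hanson–Wright term, a consensus term and a geometrically decaying term. Two obstacles prevent it from giving a privacy–utility tradeoff.

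First, the privacy bound [1, Theorem 2] is evaluated on a given pair of matrices, and it cannot be made uniform. The first message of agent $i$ is a Gaussian vector in the row space of $X_i$, so it distinguishes $X_i=0$ from a nonzero block with probability one.

Second, the Hanson–Wright term is implicit. Let $\Omega$ be the covariance of the last iterate and $M=\Omega^{1/2}(P-\Theta I)\Omega^{1/2}$. The proof certifies an error level $\Theta$ when

$$-\operatorname{Tr}M\ge2\|M\|_F\sqrt{\ln(1/\gamma)}+2\|M\|\ln(1/\gamma).$$

For $\Theta<1$ the matrix $M$ has at most one negative eigenvalue. Hence $-\operatorname{Tr}M\le\|M\|$, and the condition forces $\gamma>0.87$.

The noisy power method [4] has decentralized and accelerated variants [5], [6]. With a trusted curator, the worst-case bounds of [7] have been improved for incoherent matrices. D'Orsi and Novikov [8] use an adjacency that restricts a row change in $\ell_1$. Nguyen, Ene and Nguyen [9] and Le et al. [10] estimate right singular vectors of matrices with bounded rows. Federated minimax rates under a spiked statistical model appear in [11], and Asi and Duchi [12] study instance optimality for a curator under pure DP. To our knowledge, no earlier work determines the optimal error for the problem of [1].

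Several of our ingredients are known.

- For linear queries and one curator, Definition 2 is the covariance program of Edmonds, Nikolov and Ullman [13] and Nikolov and Tang [14]. They also obtain lower bounds by showing that an error covariance is feasible for the program. In [14] this is done for unbiased mechanisms with the Hammersley–Chapman–Robbins inequality. We use its Bayesian form [15].
- Cancelling noise on edges comes from [16], [17]. Noise covariances across agents are optimized in [18].
- Independence of the parties' inputs given a transcript is a standard tool, used for example in [19].
- Refining a cheap private pilot estimate follows the one-step estimators of [20]. Our noiseless iteration is Stewart's [21].

The new work is to make these tools sharp for a nonlinear target, uniformly in the dimensions, on any network and against biased protocols.

**Contributions:**

- We give an algorithm with a closed-form privacy guarantee on all inputs (Theorem 1).
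- We replace [1, Theorem 3] by an explicit bound on all moments of the error, with no consensus term and no spectral tuning (Theorem 2).
- We show that its leading term is optimal near each matrix, exactly or within a factor of two depending on the network (Theorem 3).
- We determine the minimax rate for $d\le n$ without logarithmic losses (Corollary 2).

## II. Proposed Method

The agents first publish a very noisy copy $Y$ of $X$. They then linearize every update around $Y$. Each later message is therefore affine in the private data with public coefficients, and its sensitivity is known exactly. We present the noiseless iteration, then the summation step, and then the full method.

### A. Centralized Preconditioned Iteration

Let $Y=X+E$ have rows $y_a^\top$ and leading singular triple $(\hat\sigma,\hat v,\hat w)$. Put

$$\hat S=(\hat\sigma^2I-Y^\top Y)^+,\qquad \hat P=I-\hat v\hat v^\top,\qquad \mathcal Z=\{\hat w+h:\ h\perp\hat w,\ \|h\|\le1\}.$$

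For $z\in\mathcal Z$ let $M_z=\hat S(I-z\hat w^\top)$. Since $\hat w^\top z=1$,

$$M_zz=0,\qquad M_z(\hat\sigma^2I-Y^\top Y)=I-\hat w\hat w^\top,\qquad M_zY^\top Yz=\hat w-z. \tag{1}$$

The preconditioned power step $z\mapsto z+M_zX^\top Xz$ fixes every eigenvector of $X^\top X$ in $\mathcal Z$. We replace $X^\top X$ by its linearization $Y^\top X+X^\top Y-Y^\top Y=X^\top X-E^\top E$. This costs little, because $E^\top E$ is close to a multiple of the identity and $M_zz=0$.

Define the public families

$$K_a(z)=M_z\big(y_az^\top+(y_a^\top z)I\big),\qquad L_a(z)=\hat Pe_az^\top+YK_a(z).$$

The linearized step $\Phi$, and the map $\Psi$ that converts an iterate into a left vector, are

$$\Phi(z)=z+M_z(X^\top X-E^\top E)z=\hat w+K(z)[X-Y], \tag{2}$$

$$\Psi(z)=Y\Phi(z)-\hat PEz=Y\hat w+L(z)[X-Y]. \tag{3}$$

### B. Decentralized Private Summation

The routine $\mathrm{Sum}(A,D,s)$ takes a public family $A$, a row-partitioned matrix $D$ and a scale $s$. It uses a parameter $\theta\in(0,1]$ and a public cover $(\Sigma_i)$ of $A$, which is optimal unless stated otherwise. Let $\Sigma=\sum_i\Sigma_i$.

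1. On each edge, one endpoint draws a mask from $\mathcal N(0,\,ms^2\theta^{-1}\operatorname{Tr}(\Sigma)I)$ and sends it to the other endpoint.
2. Agent $i$ computes the part of $A[D]$ coming from its own rows. It adds noise from $\mathcal N(0,s^2\Sigma_i)$, adds the masks it drew, and subtracts the masks it received.
3. These $m$ vectors are flooded through the network, and every agent adds them.

The masks cancel, so all agents obtain the same vector $A[D]+\mathcal N(0,s^2\Sigma)$. Flooding is exact after $\operatorname{diam}(\mathcal G)$ rounds. The last step of D-DP-PM also uses such a broadcast.

### C. Decentralized DP Iteration

> **Algorithm 1.** Parameters: $\tau>0$, $\theta\in(0,1/4]$ and an integer $T\ge1$.
>
> 1. Set $\tau_0=\tau/\sqrt\theta$, $\ \tau_1=\tau\sqrt{2T/\theta}$ and $\tau_2=(1+3\theta)\tau$.
> 2. Each agent adds independent $\mathcal N(0,\tau_0^2)$ noise to its entries and floods the result. This gives $Y$. Set $z_0=\hat w$.
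> 3. For $t=1,\dots,T$, let $z_t$ be the Euclidean projection onto $\mathcal Z$ of $\hat w+\mathrm{Sum}(K(z_{t-1}),X-Y,\tau_1)$.
> 4. Return $q=Y\hat w+\mathrm{Sum}(L(z_T),X-Y,\tau_2)$.

Signs and ties between optimal covers are resolved by a fixed public rule. For small $\theta$, almost the whole privacy budget is spent in step 4.

## III. Analysis

We treat privacy first, then convergence, and then optimality.

### A. Privacy

**Theorem 1.** *In either threat model, Algorithm 1 is $\tau$-private. For every $\delta\in(0,1)$ it is $(\epsilon,\delta)$-PDP with*

$$\epsilon=\frac1{2\tau^2}+\frac{\sqrt{2\ln(2/\delta)}}{\tau}.$$

The proof is in Appendix B. It assumes nothing about the norms, rank or spectrum of the data.

### B. Convergence

The derivative of $v$ with respect to row $a$ is

$$J_a=\sigma Re_aw^\top+v_aRX .$$

We define the cost of the instance and its noise-to-signal ratio by

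$$\mathcal V=\mathcal V(X)=\|J\|_{\mathcal U}^2,\qquad \eta=\tau\nu\sqrt{N/n},\qquad\text{where}\quad \nu=\frac{\sqrt n}{\sigma}+\frac{\sigma\sqrt d}{g}.$$

**Theorem 2.** *For every $X$ with $g>0$ and every $p\ge2$, the output of Algorithm 1 satisfies*

$$\big(\mathbb E\sin^p(v,q)\big)^{1/p}\le\Big((1+3\theta)\sqrt{p-1}+\frac{Cp\eta\sqrt T}{\theta}\Big)\tau\sqrt{\mathcal V}+\Big(C\eta\sqrt{\frac{pT}{\theta}}\Big)^{T+2}. \tag{4}$$

Take $p=\max\{2,\ln(1/\gamma)\}$. By Markov's inequality, with probability at least $1-\gamma$ the error is at most $e$ times the right side of (4). The next corollary gives a choice of $T$ that depends only on the dimensions.

**Corollary 1.** *If $T=\lceil2\log_2N\rceil$ and $\eta\sqrt{\ln N}\le c\theta^2$, then*

$$\mathbb E\sin^2(v,q)\le(1+4\theta)^2\tau^2\mathcal V(X).$$

Both proofs are in Appendix C.

### C. Optimality

A protocol can have zero error at one matrix by ignoring its input, so a lower bound must concern a neighborhood. Let $\mathcal B(X)$ be the set of $X'$ such that

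$$\|X'-X\|\le\sqrt\eta\,\|X\|,\qquad \Big|\frac{g(X')}{g(X)}-1\Big|\le\sqrt\eta,\qquad \Big|\frac{\mathcal V(X')}{\mathcal V(X)}-1\Big|\le\sqrt\eta .$$

Set $\kappa=1$ in the local model. In the non-colluding model, set $\kappa=1$ if $\mathcal G$ is a tree. For other graphs, set $\kappa=m/(m-1)$ if there is no cut vertex, and $\kappa=2$ otherwise.

**Theorem 3.** *Let $g>0$ and $\eta\le c$. Suppose a protocol satisfies one of the following conditions, and define $b$ accordingly.*

- *(a) $\tau\ge1$ and the views satisfy $D_2\le\tau^{-2}$. Put $b=\tau^2-\frac12$.*
- *(b) $\tau\ge1$ and the views are $(\epsilon,\delta)$-DP with $\epsilon=1/\tau$ and $\delta\le\epsilon/10$. Put $b=\tau^2/12$.*
- *(c) The protocol is $\tau$-private. Put $b=\tau^2$.*

*Then*

$$\sup_{X'\in\mathcal B(X)}\mathbb E_{X'}\sin^2\big(v(X'),q\big)\ \ge\ (1-C\eta^{1/4})\,\frac{b\,\mathcal V(X)}{\kappa}.$$

*In cases (a) and (b), if $\eta\le c/\ln^4(2\tau)$, privacy is needed only for adjacent pairs inside $\mathcal B(X)$.*

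The last sentence makes the bound apply to D-DP-PM even when its parameters are tuned to $X$ and its privacy is certified only near $X$.

Let $\eta\sqrt{\ln N}\to0$, with the dimensions and the network varying arbitrarily, and let $\theta\to0$ slowly. Corollary 1 then applies throughout $\mathcal B(X)$. Hence the minimax risk of $\tau$-private protocols on $\mathcal B(X)$ lies between $(1-o(1))\tau^2\mathcal V/\kappa$ and $(1+o(1))\tau^2\mathcal V$. When $\kappa=1$, Algorithm 1 attains the exact constant.

The next result shows that, for $d\le n$ and $\tau\ge1$, small $\eta$ is necessary for small worst-case error.

**Corollary 2.** *Let $d\le n$, $\tau\ge1$ and $0<g_0\le\lambda_0$. Consider the matrices with $\lambda_1/\lambda_0$ and $g/g_0$ in $[\frac12,2]$. For every network, partition and threat model, the minimax value of $\mathbb E\sin^2(v,q)$ under condition (a) or (c) is, up to absolute constants,*

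$$\min\Big\{1,\ \tau^2\Big(\frac n{\lambda_0}+\frac{d\lambda_0}{g_0^2}\Big)\Big\}.$$

Both proofs are in Appendix D.

## IV. Comparison with the LDP Method

The baseline in [1] perturbs every entry and computes a singular value decomposition. At privacy scale $\tau$, its mean squared error is, to first order, $\tau^2\mathcal V_0$, where

$$\mathcal V_0=\sum_a\|J_a\|_F^2=\sum_{j=2}^n\frac{\lambda_1+\lambda_j}{(\lambda_1-\lambda_j)^2}.$$

We always have $\mathcal V\le\mathcal V_0$. To quantify the gain, let $\ell$ be the least total weight of a nonnegative weighting of the agents that gives every $U\in\mathcal U$ weight at least one. In the local model, $\ell=m$. In the non-colluding model, $\ell$ is the number of leaves for a tree, and $\ell=m/(m-1)$ for a graph without a cut vertex. Appendix A shows that

$$\sqrt{\mathcal V}\le\frac{\sqrt n}{\sigma}+\frac{\max_a\|x_a\|}{\sigma}\Big(\ell\sum_{j\ge2}\frac{\lambda_j}{(\lambda_1-\lambda_j)^2}\Big)^{1/2}. \tag{5}$$

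For example, take $d=2$ and rows $(\sqrt{\lambda_1},\pm\sqrt{\lambda_2})/\sqrt n$, half with each sign, where $g\le\lambda_1/n$. Then (5) gives $\mathcal V\le6\ell\lambda_1/(ng^2)\le(6\ell/n)\mathcal V_0$. On a ring of non-colluding agents, the mean squared error improves by a factor of order $n$.

A trusted curator is the special case of two agents, one of whom holds all rows. Its cost is $\mathcal V_{\rm cur}=\min\{\operatorname{Tr}\Sigma:\Sigma\succeq J_aJ_a^\top\text{ for all }a\}$. For non-colluding agents on a graph without a cut vertex, the cover $\Sigma_i=\Sigma/(m-1)$ shows that $\mathcal V\le\frac m{m-1}\mathcal V_{\rm cur}$. By Theorem 3, no $\tau$-private centralized method improves on our leading term by more than the factor $m/(m-1)$.

## V. Conclusion

The private error of the principal eigenvector of row-partitioned data is governed by one semidefinite program, in which the network appears only through its cut vertices. A power iteration linearized around a private pilot attains its value.

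Some gaps remain. The factor $\kappa$ is unresolved on general graphs, and under $(\epsilon,\delta)$-DP alone our bounds differ by $O(\ln(2/\delta))$. We do not claim that the condition on $\eta$ is necessary for $d\gg n$ or for each individual matrix. Broadcasting the pilot costs as much communication as the LDP baseline. Like [1, Theorem 3], our results concern one eigenvector.

## Appendix

### A. Cover Proofs

For families $A,A'$ and a matrix $M$ acting on each member,

$$\|A+A'\|_{\mathcal U}\le\|A\|_{\mathcal U}+\|A'\|_{\mathcal U},\qquad \|MA\|_{\mathcal U}\le\|M\|\|A\|_{\mathcal U},\qquad \|A\|_{\mathcal U}^2\le\sum_a\|A_a\|_F^2. \tag{6}$$

For the first inequality, use the cover $(1+t)\Sigma_i+(1+1/t)\Sigma_i'$ and optimize over $t>0$. For the second, use $M\Sigma_iM^\top$. For the third, let $\Sigma_i$ be the sum of $A_aA_a^\top$ over the rows of agent $i$.

For $M\in\mathbb R^{d\times d}$ and $D\in\mathbb R^{n\times d}$ with rows $d_a^\top$, put $\Lambda_a(M,D,z)=M(d_az^\top+(d_a^\top z)I)$. This family is linear in each of its three arguments, and (6) gives

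$$\|\Lambda(M,D,z)\|_{\mathcal U}\le\|MD^\top\|_F\|z\|+\|M\|_F\|Dz\|\le2\sqrt d\,\|M\|\|D\|\|z\|. \tag{7}$$

Let $B=X^\top X$, $S=(\lambda_1I-B)^+$ and $K=\Lambda(S,X,w)$. The singular value decomposition gives $RX=XS$, $\lambda_1R=P+XSX^\top$, $SB=\lambda_1S-(I-ww^\top)$ and $Sw=0$. With $x_a^\top w=\sigma v_a$, these yield

$$\sigma J_a=Pe_aw^\top+XK_a,\qquad \sigma K_a=X^\top J_a+v_a(I-ww^\top), \tag{8}$$

$$J_aJ_a^\top=\lambda_1Re_ae_a^\top R+v_a^2RXX^\top R. \tag{9}$$

**Lemma 1.** *Put $\phi=\sqrt{\mathcal V}+\sqrt N/\sigma$. Then*

$$\|K\|_{\mathcal U}\le\phi\le3\nu,\qquad \sqrt{\mathcal V}\ge\max\Big\{\frac{\sqrt n}{2\sigma},\frac{\sigma}{g\sqrt n}\Big\},\qquad \tau\nu\phi\le3\eta\sqrt{\mathcal V}.$$

*Proof.* The second identity in (8) gives $\|K\|_{\mathcal U}\le\sqrt{\mathcal V}+\sqrt d/\sigma\le\phi$. The first identity and (7) give $\sqrt{\mathcal V}\le2\nu$. Also $\sqrt N/\sigma\le\nu$, because $g\le\sigma^2$.

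Let $\Sigma$ be the sum of an optimal cover of $J$. Every row is held in some member of $\mathcal U$, so (9) gives $\Sigma\succeq\lambda_1Re_ae_a^\top R$ for all $a$. Thus $Re_a$ is in the range of $\Sigma$, and $\lambda_1e_a^\top R\Sigma^+Re_a\le1$. By Cauchy–Schwarz,

$$(\operatorname{Tr}R)^2\le\operatorname{Tr}\Sigma\cdot\operatorname{Tr}(R\Sigma^+R)\le\mathcal Vn/\lambda_1 .$$

Since $\operatorname{Tr}R\ge\max\{(n-1)/\lambda_1,1/g\}$, the lower bound on $\mathcal V$ follows. It implies $\phi\le3\sqrt{N/n}\sqrt{\mathcal V}$, which is the last claim. ∎

*Proof of (5).* Since $Sw=0$,

$$K_aK_a^\top=Sx_ax_a^\top S+(x_a^\top w)^2S^2\preceq\|x_a\|^2S^2 .$$

Give each agent its weight times $\max_a\|x_a\|^2XS^2X^\top$. This is a cover of $XK$. Now apply (6) to the first identity in (8). ∎

### B. Privacy Proofs

**Lemma 2.** *Change one row of $D$, not held by the observer, by a vector $u$. The observer's two views of $\mathrm{Sum}(A,D,s)$ satisfy $D_\beta\le\beta(1+\theta)\|u\|^2/(2s^2)$.*

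*Proof.* Let agent $i$ hold the changed row $a$. In the local model let $U=\{i\}$. For a non-colluding observer $j$, let $U$ be the component of $\mathcal G-j$ containing $i$. The noises drawn in $U$ and the masks on edges inside $U$ affect the view only through the flooded vectors.

Write $\Sigma_V=\sum_{k\in V}\Sigma_k$ and $y=A_au$. By the cover condition, $y$ is in the range of $\Sigma_U$ and $y^\top\Sigma_U^+y\le\|u\|^2$. The change of data adds $y$ to the vector flooded by agent $i$. We reproduce this effect by shifting the hidden randomness.

Write the noise of agent $k\in U$ as $s\Sigma_k^{1/2}\xi_k$ with $\xi_k$ standard Gaussian. Shift $\xi_k$ by $\Sigma_k^{1/2}\Sigma_U^+y/s$. These shifts have total squared norm at most $\|u\|^2/s^2$. They add $\Sigma_k\Sigma_U^+y$ to the vector of agent $k$, and these increments sum to $y$.

Now move all increments to agent $i$ by shifting the masks along a spanning tree of $U$. Each tree edge carries $\pm\Sigma_V\Sigma_U^+y$ for some $V\subset U$, and

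$$\|\Sigma_V\Sigma_U^+y\|^2\le\|\Sigma_V\|\;y^\top\Sigma_U^+\Sigma_V\Sigma_U^+y\le\operatorname{Tr}(\Sigma)\|u\|^2 .$$

After standardization, the mask shifts have total squared norm at most $\theta\|u\|^2/s^2$. (If $\Sigma=0$, then $y=0$ and no shift is needed.) Shifting a standard Gaussian by $x$ gives $D_\beta=\beta\|x\|^2/2$, and data processing finishes the proof. ∎

*Proof of Theorem 1.* Given the earlier part of the view, $Y$ and the current family are fixed. Uniform bounds on conditional Rényi divergences add under adaptive composition [3]. In units of $\beta\|X-X'\|^2/(2\tau^2)$, step 2 costs $\theta$ and step 3 costs $(1+\theta)\theta/2\le\theta$. Step 4 costs $(1+\theta)/(1+3\theta)^2$, which is at most $1-2\theta$ for $\theta\le1/4$. The total is at most one.

Let $\mathcal L$ be the log-likelihood ratio of the views. The Chernoff bound gives

$$\Pr\nolimits_X(\mathcal L>\epsilon)\le\inf_{t>0}e^{t(t+1)/(2\tau^2)-t\epsilon}=\delta/2 .$$

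Also $\Pr_X(\mathcal L<-\epsilon)\le\Pr_{X'}(-\mathcal L>\epsilon)\le\delta/2$. ∎

### C. Convergence

#### 1) Perturbation lemmas

Call $E\in\mathbb R^{n\times d}$ *$\alpha$-regular* if, for some real $\mu$,

$$\|E\|\le\alpha\sqrt N,\qquad \|X^\top E\|\le\alpha\sigma\sqrt d,\qquad \|E^\top E-\mu I\|\le\alpha^2\sqrt{Nd}.$$

**Lemma 3.** *Let $E$ have independent $\mathcal N(0,s^2\Gamma)$ columns, where $0\preceq\Gamma\preceq I$. Then $E$ is $ts$-regular with probability at least $1-Ce^{-ct^2}$.*

*Proof.* Take $s=1$ and write $E=\Gamma^{1/2}G$ with $G$ standard Gaussian. A standard $k\times d$ Gaussian matrix has norm at most $C(\sqrt k+\sqrt d+\sqrt x)$ with probability at least $1-2e^{-x}$ [22]. This handles the first two conditions, since $X^\top\Gamma^{1/2}$ has rank at most $d$ and norm at most $\sigma$.

For a fixed unit vector $y$, the Laurent–Massart inequality [23] gives $\big|\|Ey\|^2-\operatorname{Tr}\Gamma\big|\le2\sqrt{nx}+2x$ with probability at least $1-2e^{-x}$. Apply it with $x+3d$ on a $\frac14$-net of the sphere of size at most $9^d$. This gives $\|E^\top E-\operatorname{Tr}(\Gamma)I\|\le C(1+x)\sqrt{Nd}$ with probability at least $1-2e^{-x}$. Take $x=ct^2$. For bounded $t$ the claim is trivial. ∎

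In the next two lemmas, $Y=X+E$, where $E$ is $\alpha$-regular and $\zeta:=\alpha\nu$ is below a small absolute constant. Put

$$H=E^\top E-\mu I,\qquad \hat B=Y^\top Y-\mu I,\qquad F=\hat B-B=X^\top E+E^\top X+H,$$

and let $\hat\lambda=\hat\sigma^2-\mu$ be the top eigenvalue of $\hat B$. Regularity gives

$$\|E\|/\sigma\le\min\{\zeta,\alpha\phi\},\qquad \sqrt d\,\|E\|/g\le\zeta\phi,\qquad \|H\|/g\le\zeta\alpha\phi,\qquad \|F\|\le3\zeta g. \tag{10}$$

By Weyl's inequality, $|\hat\sigma-\sigma|\le\zeta\sigma$, $|\hat\lambda-\lambda_1|\le3\zeta g$ and $|g(Y)-g|\le6\zeta g$. The Davis–Kahan theorem, in the form of [24], gives $\sin(w,\hat w)\le2\|F\|/g$.

Choose signs so that $w^\top\hat w>0$, and let $z_*=w/(w^\top\hat w)$. Using $\hat\sigma\hat v=Y\hat w$, we see that $\|\hat w-w\|$, $\|z_*-w\|$ and $\|\hat v-v\|$ are at most $C\zeta$. In particular $z_*\in\mathcal Z$. For $z\in\mathcal Z$ we have $\|M_z\|\le C/g$ and $\|M_z-M_{z_*}\|\le C\|z-z_*\|/g$.

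**Lemma 4.** *Let $z\in\mathcal Z$ and $r=\|z-z_*\|$. Then:*

1. $\|\Phi(z)-z_*\|\le C\zeta(r+\alpha\phi)$.
2. $\|P\Psi(z)\|\le C\sigma\zeta(r+\alpha\phi)$ *and* $|v^\top\Psi(z)-\sigma|\le C\zeta\sigma$.
3. $\|K(z)-K\|_{\mathcal U}\le C(\zeta\phi+\nu r)$ *and* $\|L(z)-\sigma J\|_{\mathcal U}\le C\sigma(\zeta\phi+\nu r)$.

*Proof.* By (1) and (2), $\Phi(z)=\hat w-M_z(F+H)z$. Since $M_{z_*}Bz_*=0$, (1) also gives $z_*=\hat w-M_{z_*}Fz_*$. Therefore

$$z_*-\Phi(z)=M_zF(z-z_*)+(M_z-M_{z_*})Fz_*+M_zHz,$$

and (10) proves part 1.

By (3),

$$\Psi(z)=\frac{\sigma v}{w^\top\hat w}+Y(\Phi(z)-z_*)+E(z_*-z)+\hat v\hat v^\top Ez .$$

Applying $P$ and using $\|P\hat v\|\le C\zeta$ gives the first claim of part 2. The last three terms have norm at most $C\zeta\sigma$, because $r\le2$ and $\alpha\phi\le3\zeta$. This gives the second claim.

For part 3, note that $K(z)=\Lambda(M_z,Y,z)$. Changing one argument at a time and using (7) and (10),

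$$\|K(z)-\Lambda(M_{z_*},X,z_*)\|_{\mathcal U}\le\frac{C\sqrt d}{g}\big(\sigma r+\|E\|\big)\le C(\nu r+\zeta\phi).$$

Since $M_{z_*}w=0$, we have $M_{z_*}=M_{z_*}(\lambda_1I-B)S$. This gives the exact factorization

$$\Lambda(M_{z_*},X,z_*)=QK,\qquad Q=\frac{M_{z_*}(\lambda_1I-B)}{w^\top\hat w}.$$

By (1), $M_{z_*}(\hat\lambda I-\hat B)=I-\hat w\hat w^\top$. Hence $\|Q-(I-ww^\top)\|\le C\zeta$. As $(I-ww^\top)K=K$, we obtain $\|QK-K\|_{\mathcal U}\le C\zeta\|K\|_{\mathcal U}\le C\zeta\phi$. This proves the first claim.

Finally, (8) gives

$$L_a(z)-\sigma J_a=(\hat Pe_az^\top-Pe_aw^\top)+Y(K_a(z)-K_a)+EK_a .$$

By the last inequality in (6), the first family has norm at most $C\sqrt n(\zeta+r)\le C\sigma(\zeta\phi+\nu r)$. The other two are bounded by the first claim, (6) and Lemma 1. ∎

**Lemma 5.** *If also $\|J[E]\|\le\alpha\phi$, then*

$$\|P\hat v\hat v^\top v-J[E]\|\le C\zeta\alpha\phi,\qquad \big|\sqrt{\mathcal V(Y)}-\sqrt{\mathcal V}\big|\le C\zeta\phi .$$

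*Proof.* Write $\hat w/(w^\top\hat w)=w+h$ with $h\perp w$. The eigenvalue equation for $\hat B$ reads

$$(\lambda_1I-B)h=\big((\lambda_1-\hat\lambda)I+F\big)(w+h).$$

Apply $S$ and use $SFw=K[E]+SHw$. By (10),

$$\|h-K[E]\|\le6\zeta\|h\|+\zeta\alpha\phi .$$

By (8), $\|K[E]\|\le\|J[E]\|+\|E\|/\sigma\le2\alpha\phi$. Therefore $\|h\|\le C\alpha\phi$ and $\|h-K[E]\|\le C\zeta\alpha\phi$. Again by (8),

$$\frac{\hat\sigma}{w^\top\hat w}P\hat v=PY(w+h)=\sigma J[E]+X(h-K[E])+PEh .$$

The numbers $\hat\sigma/\sigma$, $w^\top\hat w$ and $v^\top\hat v$ are all within $C\zeta$ of one, so the first claim follows.

For the second, apply part 3 of Lemma 4 at $z=\hat w$. There $L(\hat w)$ is $\hat\sigma$ times the family $J$ of the matrix $Y$. Also $r=\|h\|\le C\alpha\phi$, since both $r$ and $\|h\|$ equal the tangent of the angle between $w$ and $\hat w$. ∎

#### 2) Theorem 2

A centered Gaussian vector with covariance $\Sigma$ has $L^p$ norm at most $\sqrt{(p-1)\operatorname{Tr}\Sigma}$. This follows from the scalar case and Minkowski's inequality in $L^{p/2}$.

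Condition on $Y$, and let $\alpha$ be the least number for which $Y-X$ is $\alpha$-regular. Put

$$\alpha_1=\alpha+\sqrt p\,\tau_1,\qquad \alpha_2=\alpha+\sqrt p\,\tau_2\le\alpha_1,\qquad \rho=C_1\alpha_1\nu,$$

where $C_1$ is a large absolute constant. Suppose first that $\rho\le\frac12$, so that Lemma 4 applies.

Let $r_t$ be the conditional $L^p$ norm of $\|z_t-z_*\|$. Projection onto the convex set $\mathcal Z$ does not increase the distance to $z_*$. Lemmas 1 and 4 give $\|K(z)\|_{\mathcal U}\le C(\phi+\nu\|z-z_*\|)$. Therefore

$$r_t\le C\zeta(r_{t-1}+\alpha\phi)+C\sqrt p\,\tau_1(\phi+\nu r_{t-1})\le\rho\,r_{t-1}+C\alpha_1\phi .$$

Since $r_0\le C\zeta\le\rho$, we get $r_T\le\rho^{T+1}+C\alpha_1\phi$.

Write $q=\Psi(z_T)+\xi$. Given $z_T$, the vector $\xi$ is a centered Gaussian whose covariance has trace $\tau_2^2\|L(z_T)\|_{\mathcal U}^2$. With $\psi=v^\top\Psi(z_T)$,

$$\sin(v,q)\le\|v-q/\psi\|\le\frac{1+C\zeta}{\sigma}\big(\|P\Psi(z_T)\|+\|\xi\|\big).$$

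By Lemma 4, the conditional $L^p$ norm of $\sin(v,q)$ is at most

$$C\zeta(r_T+\alpha\phi)+\sqrt{p-1}\,\tau_2\big(\sqrt{\mathcal V}+C\zeta\phi+C\nu r_T\big),$$

and hence at most

$$\sqrt{p-1}\,\tau_2\sqrt{\mathcal V}+C\alpha_1\alpha_2\nu\phi+(C\rho)^{T+2}. \tag{11}$$

If $\rho>\frac12$, the bound (11) holds trivially, because $\sin(v,q)\le1$.

It remains to take the $L^p$ norm over $Y$. Lemma 3 gives $\|\alpha\|_{L^k}\le C\tau\sqrt{k/\theta}$ for $k\ge1$. Thus

$$\|\alpha_1\alpha_2\|_{L^p}\le\|\alpha_1\|_{L^{2p}}\|\alpha_2\|_{L^{2p}}\le\frac{C\tau^2p\sqrt T}{\theta},\qquad \|\rho\|_{L^{p(T+2)}}\le C\eta\sqrt{\frac{pT}{\theta}} .$$

Substituting these bounds and $\tau\nu\phi\le3\eta\sqrt{\mathcal V}$ into (11) proves (4). ∎

#### 3) Corollary 1

Take $p=2$. For small $c$, the term $Cp\eta\sqrt T/\theta$ is at most $\theta/2$, and the base of the last term of (4) is at most $\frac12$. Lemma 1 gives $\nu\le(2+\sqrt{nd})\sqrt{\mathcal V}$, so $\eta\le2N\tau\sqrt{\mathcal V}$. The last term of (4) is therefore at most

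$$\frac{C\eta^2T}{\theta N^2}\le\frac{C\eta}{\theta}\,\tau\sqrt{\mathcal V}\le\frac\theta2\,\tau\sqrt{\mathcal V}. \qquad∎$$

### D. Optimality

#### 1) Theorem 3

Let $\mathcal A$ be the given protocol. We first treat cases (a) and (b). Put

$$s=\tau\eta^{-1/4},\qquad \alpha=\tau\eta^{-3/8}\ge2,$$

so that $\zeta=\alpha\nu\le\eta^{5/8}$ and $\zeta\phi\le3\eta^{5/8}\sqrt{\mathcal V}$. Let $\mathcal E$ be the set of $\alpha$-regular matrices $E$ with $\|J[E]\|\le\alpha\sqrt{\mathcal V}$. By (10), Weyl's inequality and Lemma 5, $X+\mathcal E\subset\mathcal B(X)$.

We may assume that $\mathcal A$ outputs a unit vector $q$. Let $f(q)$ be the projection of $Pqq^\top v$ onto the centered ball of radius $\alpha\sqrt{\mathcal V}$. Since $\|qq^\top-\hat v\hat v^\top\|=\sin(\hat v,q)$, Lemma 5 gives

$$\|f(q)-J[E]\|\le\sin\big(v(X+E),q\big)+C\eta^{1/4}\tau\sqrt{\mathcal V}\qquad(E\in\mathcal E). \tag{12}$$

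**Step 1: reduction to a linear problem.** We need a prior that is independent across agents, but such a prior need not concentrate on $\mathcal E$. We therefore let the agents recenter their data privately before running $\mathcal A$.

Treat $X$ as public, and give the agents the rows of a matrix $E$ with independent $\mathcal N(0,s^2)$ entries. Let $(\Sigma_i)$ be an optimal cover of $J$, with sum $\Sigma$. The agents make two calls to $\mathrm{Sum}$, with scale $s$ and $\theta=1$.

- They estimate the vectorized matrix $\sigma RE$, using the cover $(I_d\otimes\Sigma_i)$.
- They estimate $\|RX\|_FE^\top v$, using the cover $(\operatorname{Tr}(\Sigma_i)I_d)$.

Both are covers by (9). Let $\bar E$ be the conditional expectation of $E$ given the two results, and let $E'=E-\bar E$. Each agent knows $\bar E$, and hence its own rows of $E'$. The agents run $\mathcal A$ on $X+E'$ with fresh coins, and estimate $J[E]$ by $J[\bar E]+f(q)$. The error of this combined protocol is

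$$W_{[m]}=J[E]-J[\bar E]-f(q)=J[E']-f(q).$$

The two calls act independently and identically on the columns of $E$. So $E'$ has independent $\mathcal N(0,s^2\Gamma)$ columns for some $\Gamma\preceq I$. Conditional expectation is at least as accurate as the released values, which gives

$$\lambda_1\operatorname{Tr}(R\Gamma R)\le\mathcal V,\qquad \|RX\|_F^2\,v^\top\Gamma v\le\mathcal V .$$

The Gaussian vector $J[E']=\sigma RE'w+RXE'^\top v$ therefore has $L^2$ norm at most $2s\sqrt{\mathcal V}$.

By Lemma 3 and the Gaussian tail bound, $E'$ is $\frac\alpha2$-regular and $\|J[E']\|\le\frac\alpha2\sqrt{\mathcal V}$, except with probability at most

$$\pi:=Ce^{-c\eta^{-1/4}}.$$

On this good event, $E'-\Delta\in\mathcal E$ for every $\Delta=e_au^\top$ with $\|u\|\le1$. Indeed, subtracting $\Delta$ increases the four norms that define $\mathcal E$ by at most $1$, $\sigma$, $\alpha\sqrt N+1$ and $\sqrt{\mathcal V}$, and $\alpha\ge2$.

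Let $\mathcal R$ be the supremum in the theorem. Use (12) on the good event and Cauchy–Schwarz on its complement. This gives

$$\|W_{[m]}\|_{L^2}\le\sqrt{\mathcal R}+C\eta^{1/4}\tau\sqrt{\mathcal V}+C\pi^{1/4}\alpha\sqrt{\mathcal V}\le\sqrt{\mathcal R}+C\eta^{1/4}\tau\sqrt{\mathcal V}. \tag{13}$$

**Step 2: errors add over disjoint sets.** For $U\in\mathcal U$, let $\Pi_U$ be the messages of the combined protocol that pass between $U$ and its complement. Let $\Xi_U$ be the data and coins of the agents in $U$, and let $J_U[E]$ be the part of $J[E]$ coming from their rows. Define

$$W_U=J_U[E]-\mathbb E\big[J_U[E]\mid\Pi_U\big].$$

For $U\in\mathcal U\cup\{[m]\}$ put $\Omega_U=\mathbb E\,W_UW_U^\top$.

The variables $\Xi_U$ and $\Xi_{U^c}$ are independent given $\Pi_U$. This follows by induction on the messages: they are independent at the start, and each new crossing message is a function of one of them and the earlier crossing messages. Hence

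$$\mathbb E[W_U\mid\Pi_U,\Xi_{U^c}]=0 .$$

The pair $(\Pi_U,\Xi_{U^c})$ determines the common output and every message with an endpoint outside $U$.

Let $U_1,\dots,U_k\in\mathcal U$ be disjoint subsets of $U\in\mathcal U\cup\{[m]\}$. Then $W_U-W_{U_l}$, and each $W_{U_{l'}}$ with $l'\ne l$, are functions of $(\Pi_{U_l},\Xi_{U_l^c})$. So the vectors $W_{U_1},\dots,W_{U_k}$ and $W_U-\sum_lW_{U_l}$ have vanishing cross moments, and

$$\Omega_U\succeq\sum_l\Omega_{U_l}. \tag{14}$$

**Step 3: each error hides each row.** We claim that, for $U\in\mathcal U\cup\{[m]\}$ and every row $a$ held in $U$,

$$\Omega_U\succeq b'J_aJ_a^\top,\qquad b'=(1-C\eta^{1/4})b. \tag{15}$$

Fix $y\in\mathbb R^n$ and a unit vector $u\in\mathbb R^d$. Put $\Delta=e_au^\top$, $Z=y^\top W_U$ and $h=y^\top J_au$. It suffices to prove $\mathbb EZ^2\ge b'h^2$.

Choose an observer that does not hold row $a$ and that sees $\Pi_U$, or the output when $U=[m]$. Then $Z$ equals $y^\top J_U[E]$ minus a function of the observer's view. Let $\mathbb P$ be the law of the pair $(E,\text{view})$, and let $\mathbb P'$ be the law of $(E-\Delta,\text{view})$. Regarded as a function of the pair, $Z$ has under $\mathbb P'$ the law that $Z-h$ has under $\mathbb P$.

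Both laws can be generated in three stages: draw the first coordinate $\tilde E$, make the two calls to $\mathrm{Sum}$, and run $\mathcal A$.

- Under $\mathbb P$, the matrix $\tilde E$ is centered, and the later inputs are $\tilde E$ and $X+\tilde E-\bar E$.
- Under $\mathbb P'$, it has mean $-\Delta$, and both later inputs are increased by $\Delta$.

If $\mathcal A$ is private everywhere, put $\mathbb P''=\mathbb P'$ and $\pi'=0$. Otherwise define $\mathbb P''$ like $\mathbb P'$, except that $\mathcal A$ is run on $X+\tilde E-\bar E$ whenever its two possible inputs are not both in $\mathcal B(X)$, and put $\pi'=\pi$. Under $\mathbb P'$ these inputs are distributed as $X+E'-\Delta$ and $X+E'$. So Step 1 gives $\operatorname{TV}(\mathbb P',\mathbb P'')\le\pi'$. In both cases the hypothesis on $\eta$ gives $\tau\sqrt{\pi'}\le C\eta^{1/4}$.

In comparing $\mathbb P''$ with $\mathbb P$, the first stage contributes $s^{-2}$ to $D_2$. The second contributes at most $4s^{-2}$, by Lemma 2. The third obeys the privacy guarantee of $\mathcal A$.

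*Case (a).* By composition, the $\chi^2$-divergence of $\mathbb P''$ from $\mathbb P$ is at most

$$\chi^2:=e^{(1+5\sqrt\eta)/\tau^2}-1 .$$

Let $Q,Q',Q''$ be the laws of $Z$ under $\mathbb P,\mathbb P',\mathbb P''$. The measure $Q_0=\min\{Q',Q''\}$ has mass at least $1-\pi'$. Its density $f_0$ with respect to $Q$ satisfies $\int f_0^2\,dQ\le1+\chi^2$, so $\int(f_0-1)^2dQ\le\chi^2+2\pi'$. By Cauchy–Schwarz,

$$|h|=\Big|\int x(f_0-1)\,dQ+\int x\,d(Q'-Q_0)\Big|\le\|Z\|_{L^2}\sqrt{\chi^2+2\pi'}+\big(\|Z\|_{L^2}+|h|\big)\sqrt{\pi'} .$$

Thus $\|Z\|_{L^2}\ge|h|(1-\sqrt{\pi'})/(\chi+3\sqrt{\pi'})$. We have $\chi\ge1/\tau$, and the inequality $1/(e^x-1)\ge1/x-\frac12$ gives $\chi^{-2}\ge(1-10\sqrt\eta)b$. This proves (15).

*Case (b).* An $(\epsilon,\delta)$-DP pair of laws has total variation distance at most $\tanh(\epsilon/2)+\delta\le0.6\epsilon$. By Pinsker's inequality, the first two stages contribute at most $2/s$. So the laws of $Z$ and $Z-h$ are at distance at most $0.6\epsilon+2/s+\pi'\le0.7\epsilon$.

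Assume $h\ne0$. Comparing distribution functions shows that $Z$ lies in any half-open interval of length $|h|$ with probability at most $0.7\epsilon$. Add to $Z$ an independent variable uniform on $[0,|h|]$. The sum has density at most $0.7\epsilon/|h|$, and hence variance at least $h^2/(12(0.7\epsilon)^2)$. Subtracting $h^2/12$ and using $\epsilon\le1$ gives $\operatorname{Var}Z\ge h^2/(12\epsilon^2)$. This proves (15).

**Step 4: the errors yield a cover.** We construct a cover of $\sqrt{b'}J$ with total trace at most $\kappa\operatorname{Tr}\Omega_{[m]}$.

Let $\mathcal F\subset\mathcal U\cup\{[m]\}$ contain $[m]$ and be laminar, meaning that any two members are nested or disjoint. For each $U\in\mathcal F$, give one agent of $U$ the matrix $\Omega_U-\sum_{U'}\Omega_{U'}$, where $U'$ runs over the maximal members of $\mathcal F$ strictly inside $U$. These matrices are positive semidefinite by (14), and their sum is $\Omega_{[m]}$. The agents of each $U\in\mathcal F$ together receive at least $\Omega_U$, so by (15) the cover condition holds on $\mathcal F$.

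*Local model.* Take $\mathcal F=\mathcal U\cup\{[m]\}$.

*Trees.* Choose a root, and let $U_j$ consist of $j$ and its descendants. Take $\mathcal F=\{U_j:j\in[m]\}$ and give the matrix of $U_j$ to agent $j$. Every remaining member of $\mathcal U$ is a complement $U_j^c$. It receives exactly $\Omega_{[m]}-\Omega_{U_j}$, which dominates $\Omega_{U_j^c}$ by (14).

*No cut vertex.* Every member of $\mathcal U$ has $m-1$ agents. Give each agent $\Omega_{[m]}/(m-1)$.

*General graphs.* Fix a root $o$. Let $\mathcal F$ consist of $[m]$ and the members of $\mathcal U$ that avoid $o$. To see that it is laminar, let $U$ and $U'$ be intersecting components of $\mathcal G-j$ and $\mathcal G-j'$ that avoid $o$. If $j'\notin U$, then $U$ is connected in $\mathcal G-j'$, so $U\subset U'$. Likewise, $j\notin U'$ implies $U'\subset U$. Otherwise every path from $j'$ to $o$ passes through $j$, and every path from $j$ to $o$ passes through $j'$. Each would then be strictly closer to $o$ than the other, which is impossible. Apply the construction to $\mathcal F$, and give $o$ an extra copy of $\Omega_{[m]}$ to handle the sets that contain it.

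In every case, $b'\mathcal V\le\kappa\,\mathbb E\|W_{[m]}\|^2$. Since $b\ge\tau^2/12$ and $\kappa\le2$, combining this with (13) proves cases (a) and (b).

For case (c), let $t\ge\max\{1,1/\tau\}$. The protocol $X'\mapsto\mathcal A(X'/t)$ satisfies (a) with $t\tau$ in place of $\tau$. At the matrix $tX$, the ratio $\eta$ is unchanged, the neighborhood is $t\mathcal B(X)$, and the cost is $\mathcal V(X)/t^2$. Apply case (a) and let $t\to\infty$. ∎

#### 2) Corollary 2

On the stated class, $\eta^2$ is within constant factors of $\tau^2(n/\lambda_0+d\lambda_0/g_0^2)$. Apply Theorem 2 with $p=2$, $T=1$ and $\theta=\frac14$. Since $\tau\sqrt{\mathcal V}\le3\eta$ and $\sin(v,q)\le1$, the risk is at most $C\min\{1,\eta^2\}$.

For the lower bound, let $X$ be the rectangular diagonal matrix with $\lambda_1=\lambda_0$ and $\lambda_2=\dots=\lambda_d=\lambda_0-g_0$. Then $v=e_1$, so (9) and Lemma 1 give

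$$\mathcal V\ge\max\Big\{\frac{(d-1)\lambda_2}{g_0^2},\frac{n}{4\lambda_0}\Big\}\ge c\nu^2 .$$

In the last step, if $\lambda_2<\lambda_0/2$, we use $d\lambda_0/g_0^2\le4n/\lambda_0$.

Let $c_0$ be a small absolute constant. If $\eta\le c_0$, then $\mathcal B(X)$ lies in the class, and case (a) of Theorem 3 gives risk at least $c\eta^2$. If $\eta>c_0$, put $t=\eta/c_0>1$. For any protocol $\mathcal A$ satisfying (a), the protocol $X'\mapsto\mathcal A(X'/t)$ also satisfies (a) with the same $\tau$. The noise-to-signal ratio at $tX$ is $c_0$, so Theorem 3 applied there shows that $\mathcal A$ has risk at least a positive constant on the class. Condition (c) implies (a), so the bound holds under both. ∎

## References

[1] A. Campbell, A. Scaglione and S. Peisert, "Decentralized differentially private power method," arXiv:2507.22849, 2025.

[2] A. Scaglione, R. Pagliari and H. Krim, "The decentralized estimation of the sample covariance," *Asilomar Conf. Signals, Systems and Computers*, 2008.

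[3] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[4] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NeurIPS*, 2014.

[5] J. Nicolas et al., "Differentially private and decentralized randomized power method," preprint, 2024.

[6] P. Aguié, M. Even and L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," arXiv:2602.03682, 2026.

[7] C. Dwork, K. Talwar, A. Thakurta and L. Zhang, "Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis," *STOC*, 2014.

[8] T. d'Orsi and G. Novikov, "Tight differentially private PCA via matrix coherence," arXiv:2510.26679, 2025.

[9] T. D. Nguyen, A. Ene and H. L. Nguyen, "Adaptive power iteration method for differentially private PCA," arXiv:2602.11454, 2026.

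[10] D. V. Le, T. D. Nguyen, A. Ene and H. L. Nguyen, "Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence," arXiv:2610.36691, 2026.

[11] J. Li, T. T. Cai, D. Xia and A. R. Zhang, "Federated PCA and estimation for spiked covariance matrices: Optimal rates and efficient algorithm," arXiv:2411.15660, 2024.

[12] H. Asi and J. C. Duchi, "Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms," *NeurIPS*, 2020.

[13] A. Edmonds, A. Nikolov and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," *STOC*, 2020.

[14] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," arXiv:2301.13850, 2023.

[15] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," *IEEE Trans. Inf. Theory*, 1976.

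[16] C. Sabater, A. Bellet and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," arXiv:2006.07218, 2020.

[17] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi and R. Guerraoui, "The privacy power of correlated noise in decentralized learning," arXiv:2405.01031, 2024.

[18] A. Rodio, Z. Chen and E. G. Larsson, "Optimizing privacy-utility trade-off in decentralized learning with generalized correlated noise," arXiv:2501.14644, 2025.

[19] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

[20] J. C. Duchi and F. Ruan, "The right complexity measure in locally private estimation: It is not the Fisher information," *Ann. Statist.*, 2024.

[21] G. W. Stewart, "Error and perturbation bounds for subspaces associated with certain eigenvalue problems," *SIAM Review*, 1973.

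[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[24] Y. Yu, T. Wang and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, 2015.
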